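# Exact compositional verification of recursive single-pass programs on arbitrary heaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recursive programs whose objects have pointer fields, mutable Boolean marks and one read-only key that can only be compared. The input heap may have any sharing, any cycles and any initial marks. A run is *single-pass* if it never loads a pointer cell that it has already loaded or stored. Access to marks and keys is unrestricted.

We prove that universally quantified specifications of single-pass runs are decidable, and that the problem is $\mathbf F_{\omega^{\omega^\omega}}$-complete. It is also decidable whether all runs of a program are single-pass. Once loads are replaced by lazy instantiation, every recursive fragment has a universally quantified summary that is exact on each finite set of objects.

Without key comparisons this summary is computable. Specifications may then also forbid paths in the initial and final heaps, for example cycles, and verification is 3EXPTIME-complete. With key comparisons, verification becomes undecidable if paths may be forbidden or if the marks must be initially clear.

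## 1. Introduction

A compositional verifier analyses a procedure once, without knowing its callers, and uses the result at every call. For programs with dynamic memory, this means describing the effect of a procedure on a heap about which nothing is known.

Kostyukov, Batoev, Mordvinov, Kostitsyn and Misonizhnik [1] gave a calculus of such effects, based on lazy instantiation [2]. A loop-free fragment receives a finite description. A cyclic fragment receives a symbol $Rec$ and a recursive equation, which is translated into a pure function and passed to a refinement type solver. Nothing guarantees that a suitable invariant exists or that the solver stops. This leaves a question: *for which programs can these equations be solved exactly, with no assumption on the shape of the heap?*

We give such a class. Its programs may recurse, allocate, redirect pointers, compare keys, and read and write Boolean marks freely. The main restriction is that a load must be the first access to its pointer cell. Depth-first marking, cycle detection, two-colouring and in-place spanning tree construction all have this form. These programs load every reachable edge of an unmarked graph, so the memory they inspect has unbounded treewidth. Through an alias, a callee can also change objects held by arbitrarily many suspended callers.

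Our starting point is that *an arbitrary context makes verification easier*. Suppose that two consecutive fragments share an object that is neither observed nor held in a variable between them. The second fragment can be given its own copy of that object, because an arbitrary heap may already contain such a copy. Composition therefore has to guess only boundedly many objects at each step, and a well-quasi-order makes the search finite. Paths in the heap are not preserved by this copying, and we treat them by a separate exchange argument.

The contributions are as follows.

1. We give a calculus that derives exactly the finite observations of a recursive fragment whose loads are lazily instantiated, and prove that one universal formula describes them all (Theorems 2 and 3).
2. We decide universal specifications of single-pass runs with ordered keys, and determine the complexity (Theorem 4).
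3. Without key comparisons, we compute the exact summaries and decide specifications that forbid heap paths, again with matching bounds (Theorems 5–7).
4. With key comparisons, we show that forbidding paths and requiring clear initial marks each cause undecidability (Theorem 8).

| Verification of single-pass runs | No key comparisons | Key comparisons |
|---|---|---|
| arbitrary marks, no path atoms | 3EXPTIME-complete | $\mathbf F_{\omega^{\omega^\omega}}$-complete |
| arbitrary marks, path atoms | 3EXPTIME-complete | undecidable |
| marks initially clear | not studied here | undecidable |

## 2. Overview

The closest decision procedures restrict aliasing in the input. Alur and Černý [3] treat single-pass list programs with ordered data. Mathur et al. [4] decide memory safety of iterative *streaming-coherent* programs on forests. Their method needs the aliasing between variables to be determined at every update. Coherent programs remain decidable with recursion when the heap is not updated [5]. Decidable separation logics with inductive definitions, such as [6], rest on bounded treewidth. Graph algorithms with unrestricted sharing are usually verified with hand-written invariants [7].

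We know of no published decision procedure that combines recursion, destructive updates and arbitrary input graphs. Our class does not contain that of [4], which has uninterpreted data functions. Pushdown register automata [8] keep names on a stack, but attach no mutable state to the names.

Several of our tools come from well-structured systems. Higman's lemma is used for ordered data in [9], and we take the complexity of data nets from [10, 11]. The link between well-quasi-orders and universal invariants appears in view abstraction [12], from which we borrow the word "view", and in [13]. Those works describe sets of states. We need relations between states that compose without loss of precision.

Without keys, our calculus resembles a branching vector addition system with the counter merging of [17]. We adapt Rackoff's argument [14, 15] and the Karp–Miller construction [16] to it. Reachability was recently proved decidable for branching [18] and pushdown [19] vector addition systems. We do not use these results, since an arbitrary context leads to a coverability problem.

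## 3. Demonstration language

We use a variant of the language of [1], with procedures and without arithmetic.

The set of objects is $O=\mathbb Q\times\mathbb N$, and the *key* of $(q,n)$ is $q$. A program fixes finite sets $\mathit{Fld}$ of pointer fields and $\mathit{Mrk}$ of marks. A *heap* gives each object a truth value for each mark. It also gives each *cell* $a.f$, where $a\in O$ and $f\in\mathit{Fld}$, a value in $O\cup\{null\}$.

A program has a finite set $X$ of pointer variables and finitely many Boolean variables. Each variable is global or local. A *state* consists of a valuation $\nu$ and a heap. We write $obj(\nu)$ for the set of objects held by variables in $\nu$.

A procedure is a finite graph of *control points*, with an entry and an exit. No edge leaves the exit, and branching is nondeterministic. Edges carry the instructions of Fig. 1.

```
Instr ::= x := y | x := null | x := new
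        | x := y.f                (load)
        | y.f := x                (store)
        | y.m := Guard | b := Guard | assume Guard | call p
Guard ::= true | b | x.m | x = y | x = null | x.Key < y.Key
        | not Guard | Guard and Guard
```

*Fig. 1. Instructions. Here f is a pointer field, m a mark and b a Boolean variable.*

A callee starts with the caller's valuation $\nu$. If it ends with $\mu$, the caller continues with $ret(\nu,\mu)$, which takes the locals from $\nu$ and the globals from $\mu$. The procedure *main* is never called. A run is *terminating* if it goes from the entry of *main* to its exit.

A load, store or mark assignment through $null$ blocks. A mark or key test on $null$ is false.

Two marks, *Fresh* and *Used*, are reserved for allocation. The instruction `x := new` picks a *Fresh* object that is not *Used*, with any key. It sets *Used*, clears the unreserved marks and stores $null$ in every cell of the object. An *initial state* is any state in which no variable or cell points to a *Fresh* object.

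**Definition 1.** A run is *single-pass* if none of its loads reads a cell that was loaded or stored earlier in the run.

Some such restriction is necessary. With two loads per cell, two cursors on a list simulate a two-head automaton, whose emptiness problem is undecidable [20].

We specify programs by describing their errors. Superscripts $0$ and $1$ refer to the initial and the final state. A *dated field* is $f^0$ or $f^1$ with $f\in\mathit{Fld}$.

**Definition 2.** An *error pattern* $\psi$ has variables $z_1,\dots,z_r$ ranging over $O\cup\{null\}$. It is built by $\wedge$ and $\vee$ from:

- formulas $g^0$ and $g^1$, where $g$ is a guard over the program variables and the $z_i$;
- *cell atoms* $z.\varphi=z'$, where $\varphi$ is a dated field, which are false if $z=null$;
- *path atoms* $Reach_E(z,z')$, where $E$ is a set of dated fields, which say that $z$ and $z'$ are objects and that a possibly empty path along $E$ leads from $z$ to $z'$.

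A terminating run *matches* $\psi$ if $\psi$ holds for some values of the $z_i$. The *verification problem* asks, given $P$ and $\psi$, whether some terminating single-pass run of $P$ from an initial state matches $\psi$. A program or pattern is *key-free* if it does not compare keys.

The specification is thus $\forall\bar z\,\neg\psi$. A negated cell atom can be expressed with one more variable, so only path atoms are really restricted to positive occurrences.

Assertion failures and null dereferences are special cases. We insert a test that raises a global flag and returns from all activations, and let the pattern ask for the flag.

A match involves finitely many objects and cells, and all other cells can be set to $null$. The problem is therefore the same for finite heaps with integer keys. Examples are given in Appendix A.

## 4. Lazy programs

The first load of a cell of an arbitrary heap can return any input object. In a single-pass run that value is never requested again, so it need not be kept in the heap.

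**Definition 3.** A *lazy program* has no pointer fields and no `new`, and may start in any state. It has two more instructions.

- `x := *` assigns any object or $null$.
- $edge_j(x,y)$ leaves the state unchanged. If $x$ and $y$ are not $null$, it *emits* an edge of index $j$ from $x$ to $y$.

A *path problem* with $m$ indices is a lazy program with globals $s_1,t_1,\dots,s_m,t_m$ that it never assigns. A *solution* is a terminating run in which, for every $j$, $s_j$ and $t_j$ are objects and the emitted edges of index $j$ contain a path from $s_j$ to $t_j$.

For $m=0$, a solution is just a terminating run.

**Theorem 1.** The following translations take polynomial time and preserve key-freeness.

(a) A program $P$ and a pattern $\psi$ with $m$ path atoms translate to a path problem with $m$ indices and $|\mathit{Mrk}|+2|\mathit{Fld}|$ marks. It has a solution if and only if a terminating single-pass run of $P$ matches $\psi$.

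(b) A lazy program translates to a program all of whose runs are single-pass. One has a terminating run if and only if the other does.

Proofs are in Appendix B, except for the lower bounds and undecidability, which are in Appendix C.

## 5. The calculus of views

### 5.1 Views

Fix a lazy program. The *colour* of an object is its set of true marks, an element of $C=2^{\mathit{Mrk}}$. A heap is now a colouring $\tau:O\to C$. For a control point $u$, let $Rec(u)$ be the set of executions that start at $u$ and end when the same activation reaches its exit.

**Definition 4.** A *view* is a tuple $w=(S,\nu,c,\nu',c')$. Here $\nu,\nu'$ are valuations, $S\supseteq obj(\nu)\cup obj(\nu')$ is a finite set of objects, and $c,c':S\to C$. It is a *view of* $Rec(u)$ if some execution in $Rec(u)$ leads from $(\nu,\tau)$ to $(\nu',\tau')$ with $\tau|_S=c$ and $\tau'|_S=c'$.

A view says nothing about the objects outside $S$. The execution may use and change them.

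### 5.2 Rules

In Fig. 2 we put $S^+=S\cup obj(\mu)$. In the last two rules, the colourings $c,\hat c,c'$ have domain $S^+$, and $i$ is an instruction other than a call.

$$\frac{u\text{ is an exit}}{u\vdash(S,\nu,c,\nu,c)}$$

$$\frac{u\xrightarrow{\,i\,}v\qquad i\text{ leads from }(\nu,c)\text{ to }(\mu,\hat c)\qquad v\vdash(S^+,\mu,\hat c,\nu',c')}{u\vdash(S,\nu,c|_S,\nu',c'|_S)}$$

$$\frac{u\xrightarrow{\text{call }p}v\qquad entry(p)\vdash(S^+,\nu,c,\mu,\hat c)\qquad v\vdash(S^+,ret(\nu,\mu),\hat c,\nu',c')}{u\vdash(S,\nu,c|_S,\nu',c'|_S)}$$

*Fig. 2. The calculus of views.*

**Theorem 2.** In a lazy program, $u\vdash w$ is derivable if and only if $w$ is a view of $Rec(u)$.

A premise has at most $|X|$ more objects than the conclusion, however many objects the callee and its continuation share in an execution.

### 5.3 Exact summaries

A *$k$-summary* is a conjunction of formulas $\forall z_1\dots z_j\,\theta$ with $j\le k$. Each $\theta$ is a Boolean combination of guards on the initial and the final state. Summaries are evaluated on pairs of states over any set $U\subseteq O$ that contains the objects of both valuations, with quantifiers ranging over $U$. In particular, they can be evaluated on views.

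A family $(\Phi_u)$ of summaries is *inductive* if the following hold over every $U$.

- If $u$ is an exit, then $\Phi_u(\sigma,\sigma)$ for every state $\sigma$.
- If a non-call edge from $u$ to $v$ leads from $\sigma$ to $\hat\sigma$, then $\Phi_v(\hat\sigma,\sigma')$ implies $\Phi_u(\sigma,\sigma')$.
- For a call of $p$ from $u$ to $v$, the formulas $\Phi_{entry(p)}((\nu,\tau),(\mu,\hat\tau))$ and $\Phi_v((ret(\nu,\mu),\hat\tau),\sigma')$ together imply $\Phi_u((\nu,\tau),\sigma')$.

A *certificate* is an inductive family whose summary at the entry of *main* is unsatisfiable. It proves that there is no terminating run.

**Theorem 3.** Every lazy program has, for some $k$, an inductive family of $k$-summaries such that the views satisfying $\Phi_u$ are exactly the views of $Rec(u)$. If the program has no terminating run, a certificate can be computed.

**Example 1.** Consider the procedure

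```
x := *;  assume x ≠ null and not x.M;  x.M := true;  x := null
```

Its exact summary says that $x$ ends as $null$, that no mark is cleared, and that any two objects whose marks change are equal. This needs two quantifiers. The summary of two consecutive calls needs three.

In [1], an effect is a function $find$ of a context $\tau$ and a location. In those terms, a $k$-summary relates the values of $\tau$ and of $find\ \tau$ at $k$ objects at once. Theorems 1 and 3 show that such relational refinements suffice for single-pass runs and patterns without path atoms.

## 6. Verification algorithms

### 6.1 Programs with keys

A *renaming* is a permutation of $O$ that preserves and reflects the order of keys. A *restriction* of a view removes from $S$ some objects that neither valuation holds. Write $w\sqsubseteq w'$ if a renaming maps $w$ to a restriction of $w'$.

The algorithm starts from the judgements $entry(main)\vdash w$ with $S=obj(\nu)\cup obj(\nu')$. It applies the rules backwards in all possible ways, up to renaming. It abandons a goal $u\vdash w'$ if an earlier goal on the same branch is $u\vdash w$ with $w\sqsubseteq w'$.

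Recall that $\mathbf F_\alpha$ is the class of problems decidable in time $F_\alpha(p(n))$, where $F_\alpha$ is the fast-growing function of level $\alpha$ and $p$ belongs to a lower level [11]. The Ackermann function has level $\omega$.

**Theorem 4.** The verification problem for patterns without path atoms is decidable and $\mathbf F_{\omega^{\omega^\omega}}$-complete. Hardness holds for programs all of whose runs are single-pass. It is decidable whether all runs of a given program are single-pass.

**Corollary 1.** The number of quantifiers needed in a certificate has no primitive recursive bound in the size of the lazy program.

### 6.2 Programs without keys

Without keys, it only matters how many objects undergo each change of colour.

**Theorem 5.** For a key-free lazy program of size $N$, let $d=4^{|\mathit{Mrk}|}$.

(a) The existence of a terminating run is decidable in time $2^{\mathrm{poly}(N)\cdot2^{O(d\log d)}}$.

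(b) The exact summaries of Theorem 3 are computable.

### 6.3 Paths in the heap

A path may alternate arbitrarily often between edges emitted inside a call and edges emitted outside it. The objects at which it alternates cannot be replaced by copies. We show that a smallest solution has only boundedly many of them.

A *selection* chooses some of the edges emitted by a run. The *excess* of a set of edges assigns to each object $a$ a vector in $\mathbb Z^m$. Its $j$-th entry is the number of edges of index $j$ leaving $a$ minus the number entering $a$. A selection is *valid* if the $j$-th entry of its excess is $1_{s_j}-1_{t_j}$ for every $j$.

A *segment* is the part of a run from the start of an activation to a moment when that activation is on top of the stack.

**Theorem 6.** If a key-free path problem has a solution, then it has a solution and a valid selection with the following property. In every segment, the excess of the selected edges takes values in $\{-1,0,1\}^m$ and is nonzero on at most
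$$K=2|X|+3^m|C|^2$$
objects.

Each activation can therefore keep its excess in $K$ additional pointer variables and return it to its caller.

**Theorem 7.** The verification problem for key-free programs and patterns, with path atoms allowed, is 3EXPTIME-complete. Hardness holds without path atoms, for programs all of whose runs are single-pass. For fixed $\mathit{Fld}$ and $\mathit{Mrk}$ and a bounded number of path atoms, the problem is EXPTIME-complete.

In the last case, verification on arbitrary graphs has the same complexity as verification of recursive programs with only Boolean variables.

## 7. Limits of decidability

**Theorem 8.** When keys may be compared, the following problems are undecidable, even for programs all of whose runs are single-pass:

(a) the existence of a terminating run from an initial state in which every mark is false;

(b) the verification problem for patterns with two path atoms.

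Part (a) contrasts with Theorem 4. For the same class of programs, analysis in isolation is decidable and analysis from a clear heap is not. Part (b) shows that the settings of Theorems 4 and 7 cannot be combined.

## 8. Conclusion

Universal specifications of single-pass runs can be decided with no assumption on sharing or cycles in the input, in the presence of recursion and ordered keys. Universally quantified summaries always suffice to prove them. Without key comparisons, exact summaries can be computed, and specifications may also forbid paths.

The results do not cover arithmetic on keys, specifications that require a path to exist, or algorithms that reload their own stores, such as Schorr–Waite. We have not studied key-free programs on clear heaps, and the algorithms have not been implemented.

## A. Examples

Listing 1 prunes a graph to a spanning tree. The Boolean variable `r` is global.

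```
span(x):
  if x = null or x.M then r := false
  else
    x.M := true
    y := x.L;  span(y);  if not r then x.L := null
    y := x.R;  span(y);  if not r then x.R := null
    r := true
```

*Listing 1. In-place spanning tree.*

Only the activation that marks an object accesses its cells, so every run is single-pass. Put $New(z)=(\neg z.M)^0\wedge(z.M)^1$. The pattern
$$New(z)\wedge(z.L^1=z'\vee z.R^1=z')\wedge Reach_{\{L^1,R^1\}}(z',z)$$
says that a newly marked object lies on a cycle of the final heap. Theorem 7 decides whether this can happen on any input graph.

Listing 2 is the removal loop from Listing 1 of [1], with `p.Next` cached in `q`. The comparison with a fixed key has become a read-only mark `Bad`.

```
d := new;  d.Next := l;  p := d;  q := l
while q ≠ null do
  n := q.Next
  if q.Bad then p.Next := n else p := q
  q := n
```

*Listing 2. Removing elements from a list.*

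On a list that runs into a cycle, the loop does not stop. On an acyclic list, the run is single-pass. So all terminating runs are single-pass, and Theorem 7 decides partial correctness. The checking loop of [1] becomes the pattern
$$(z_0=d)^1\wedge z_0.Next^1=z_1\wedge Reach_{\{Next^1\}}(z_1,z_2)\wedge(z_2.Bad)^1.$$

## B. Proofs of theorems

### B.1 Proof of Theorem 1

(a) Add marks $T_f$ ("touched") and $Z_f$ ("frozen") for each pointer field $f$. Add unassigned globals for the $z_i$, unassigned globals $s_j,t_j$ for the $j$-th path atom, and a global flag for each cell atom. We use two macros.

- $report(\varphi,y,x)$ executes $edge_j(y,x)$ for each path atom $j$ whose set $E$ contains $\varphi$. It also raises the flag of each atom $z.\varphi=z'$ for which $y=z$ and $x=z'$.
- $final(f,y,x)$ either does nothing, or sets $y.Z_f$ and executes $report(f^1,y,x)$.

With a new variable $r$, translate loads and stores as follows.

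```
x := y.f   becomes   assume y ≠ null and not y.T_f;  y.T_f := true;
                     r := *;  assume not r.Fresh;
                     report(f⁰,y,r);  final(f,y,r);  x := r

y.f := x   becomes   assume y ≠ null and not y.Z_f;  y.T_f := true;
                     final(f,y,x)
```

Translate `new` according to its definition, using `*` and the translated stores. It does not clear the added marks.

At the start of *main*, assume that no program variable holds a *Fresh* object, lower the flags, and record the values of the formulas $g^0$. Then perform any number of *dummy loads*. These are translated loads of arbitrarily chosen cells into an unused variable.

At the end of *main*, assume $\psi$ with three replacements. Each $g^0$ is replaced by its recorded value, each cell atom by its flag, and the $j$-th path atom $Reach_E(z,z')$ by $s_j=z\wedge t_j=z'$.

Take a solution. Because of $T_f$, each cell is loaded at most once, and before any store to it. Let the initial value of each loaded cell be the value chosen by that load, and let the other cells be $null$. This is an initial state, and the solution describes a single-pass run of $P$ from it.

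Every report about $f^0$ is true of this run. So is every report about $f^1$, because $Z_f$ prevents later stores. Hence each replaced atom holds whenever its replacement does. Since $\psi$ is monotone, the run matches $\psi$.

Conversely, take a matching single-pass run, with values of the $z_i$. For each true path atom, choose a path and let $s_j,t_j$ be its ends. For each false one, let $s_j=t_j$ be any object. These paths and the true cell atoms use finitely many cells.

Start with all added marks false. Perform a dummy load of each of these cells that the run does not load, and then follow the run. Take the reporting branch of $final$ exactly at the last access to each cell, counting dummy loads as accesses. All required facts are reported, so we obtain a solution.

(b) Delete the $edge$ instructions. Add a global $c$, a mark *Seen* and fields *Item* and *Next*. Replace `x := *` by

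```
assume c ≠ null and not c.Seen;  c.Seen := true;  x := c.Item;  c := c.Next
```

The mark *Seen* is never cleared, so every run is single-pass. Every run also projects to a run of the lazy program. Conversely, a finite lazy run is reproduced by a list of otherwise unused objects whose *Item* cells hold the successive choices. ∎

### B.2 Proof of Theorem 2

Let $w$ be a view of an execution in $Rec(u)$. We use induction on the length of the execution. An empty execution gives the exit rule. Otherwise, split the execution after its first instruction, or after the return of its first call if it begins with a call. Let $\mu$ be the valuation produced by that instruction or callee. Restrict the initial, intermediate and final colourings to $S^+$. The resulting premises are derivable by induction.

For the converse, define the *footprint* of an execution as the finite set of objects that its variables ever hold. An execution reads and writes colours only in its footprint. It can therefore be replayed from any colouring that agrees with the original one on the footprint, and it leaves all other objects unchanged. Also, renamings map executions to executions.

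We use induction on the derivation. The exit rule is clear. For the other two rules we have two executions, $\rho_1$ (the instruction or the callee) and $\rho_2$ (the continuation). On $S^+$, the first leads from $c$ to $\hat c$ and the second from $\hat c$ to $c'$. Let $T_1,T_2$ be their footprints.

Every key belongs to infinitely many objects. So we can rename $\rho_2$, preserving keys and fixing $S^+$ pointwise, to make $T_2\setminus S^+$ disjoint from $T_1$.

Let $\tau$ be the initial colouring of $\rho_1$ on $T_1\cup S^+$, and the initial colouring of $\rho_2$ elsewhere. Replay $\rho_1$ from $\tau$. The resulting colouring is $\hat c$ on $S^+$ and is unchanged on $T_2\setminus S^+$. It thus agrees with the initial colouring of $\rho_2$ on $T_2\cup S^+$, and $\rho_2$ can be replayed next. The combined execution has the view in the conclusion. ∎

### B.3 Proof of Theorem 3

**Lemma 1.** If $w\sqsubseteq w'$ and $u\vdash w'$ has a derivation, then $u\vdash w$ has a derivation with the same underlying tree.

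*Proof.* The rules are invariant under renaming. If the conclusion of a rule is restricted to $S_0\subseteq S$, restrict its premises to $S_0\cup obj(\mu)$. This set contains the objects of all valuations in the rule, so we obtain another instance of the rule. Continue by induction. ∎

Call a sequence *bad* if no element is below a later one.

**Lemma 2.** There is no infinite bad sequence of views for $\sqsubseteq$.

*Proof.* The *type* of $a\in S$ consists of $c(a)$, $c'(a)$ and the sets of variables holding $a$ in $\nu$ and in $\nu'$. Let $e$ be the number of types. For each key occurring in $S$, count the objects of each type with that key. Listing these vectors by increasing key gives a word over $\mathbb N^e$. Pair it with a finite component recording the Boolean variables and which pointer variables are $null$.

Compare such pairs by equality of the finite components and by subword embedding, with letters ordered componentwise. By the lemmas of Dickson and Higman, there is no infinite bad sequence of pairs.

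If the pair of $w$ is below that of $w'$, there is an injection from the objects of $w$ to those of $w'$ that preserves types and preserves and reflects key order. It extends to a renaming, because finite order-preserving injections on $\mathbb Q$ extend to automorphisms and each key has infinitely many objects. Hence $w\sqsubseteq w'$. ∎

By Lemma 1, the views not derivable at $u$ form an upward-closed set. By Lemma 2, this set is the upward closure of finitely many views $w_1,\dots,w_n$. The statement that $w_i$ embeds into a pair of states is an existential formula, with one quantifier for each object of $w_i$. Let $\Phi_u$ be the conjunction of the negations of these formulas.

A pair of states satisfies $\Phi_u$ exactly when all its finite restrictions are derivable at $u$. With Theorem 2, this proves exactness.

To prove inductiveness, assume the hypotheses of one of the three conditions and restrict its conclusion to a finite set $S$. The restrictions of the hypotheses to $S^+$ are derivable. The corresponding rule then derives the restriction to $S$.

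Finally, universal formulas are preserved by restriction. If a family of $k$-summaries is not inductive, it therefore has a counterexample with at most $k+3|X|$ objects. A satisfiable summary has a model with at most $2|X|$ objects. So it is decidable whether a family is a certificate. If there is no terminating run, the exact family is a certificate, and enumeration finds one. ∎

### B.4 Proof of Theorem 4 (upper bound) and Corollary 1

By Theorems 1 and 2, we must decide whether some judgement at the entry of *main* is derivable. Take such a derivation with the fewest nodes. By Lemma 1, we may assume that its root has at most $2|X|$ objects. A view at depth $i$ then has at most $(i+2)|X|$ objects.

Suppose a node $u\vdash w$ had a proper descendant $u\vdash w'$ with $w\sqsubseteq w'$. Lemma 1 would give a smaller derivation. So every branch is a bad sequence of judgements, and the algorithm does not abandon this derivation. The search is finitely branching up to renaming. It stops by Lemma 2 and König's lemma.

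For the complexity we use the length function theorem of [10] (see also [11]). Let $Q$ be finite, and order $Q\times(\mathbb N^e)^*$ as in Lemma 2. Consider a bad sequence whose $i$-th word has length and entries at most $n(i+1)$. The theorem bounds its length by $F_{\omega^{\omega^\omega}}(p(n+e+|Q|))$, where $p$ is a fixed function of lower level.

We include the control point in $Q$. Then $n$, $e$ and $|Q|$ are at most exponential in the input. The search takes time elementary in the input size and the branch length, so the problem is in $\mathbf F_{\omega^{\omega^\omega}}$. Hardness is proved in C.1.

To test whether all runs are single-pass, add globals that can remember one cell, initially none. At each access to a cell, the program may remember that cell. Before each load, it may raise the error flag if the cell is the one remembered from an earlier access. By considering the first offending load, we see that $P$ has a run that is not single-pass exactly when the new program has a single-pass run that raises the flag. This is decidable by the first part. ∎

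For Corollary 1, note that B.3 decides the existence of a certificate with at most $k$ quantifiers in time elementary in $k$ and the program size. A primitive recursive bound on $k$ would give a primitive recursive algorithm for an $\mathbf F_{\omega^{\omega^\omega}}$-hard problem. This contradicts the strictness of the hierarchy [11]. ∎

### B.5 Proof of Theorem 5

We may assume that there is at least one mark and one pointer variable. In a key-free program, every permutation of $O$ maps executions to executions.

Call an object of a view *named* if $\nu$ or $\nu'$ holds it. An unnamed object with $c(a)=c'(a)$ does not affect derivability. It can be removed by Lemma 1, and it can be added by choosing an object outside the footprint of a witnessing execution.

Derivability thus depends only on the *code* of a judgement, which has two parts.

- Its *head* consists of the control point, both valuations and both colours of each named object, up to permutation. There are $H\le2^{\mathrm{poly}(N)}$ heads.
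- Its *vector* lies in $\mathbb N^\Delta$, where $\Delta$ is the set of pairs of distinct colours. It counts the unnamed objects by their initial and final colours. We have $|\Delta|\le d$.

We compare codes only when their heads are equal, and write $|\mathbf x|$ for the sum of the vector. The rules induce rules on codes, which derive exactly the codes of derivable judgements. With $\kappa=3|X|$, they have three properties.

**(M1)** Adding a vector to the conclusion and to one premise of an instance gives an instance. Indeed, add new objects to $S$ that change colour in that premise and keep their colour in the other part.

**(M2)** If the conclusion is lowered to $\mathbf y$, the premises can be lowered to codes of size at most $|\mathbf y|+\kappa$ so as to give an instance. Indeed, keep only the named objects and $|\mathbf y|$ others, and restrict as in Lemma 1.

**(M3)** The instances are effectively Presburger-definable. Indeed, an instance is described by finite data about the objects of $\nu,\mu,\nu'$ and by the number of other objects with each triple of colours.

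**(a)** Call a code a *goal* if its control point is the entry of *main*. Take a derivation of a goal with the fewest nodes, and read one of its branches from the leaf to the root.

Each *step* $s$ of the branch records the rule, which premise lies on the branch, and the code of the other premise, if any. Write $\mathbf x\Rightarrow_s\mathbf y$ if that rule derives $\mathbf y$ from premises that are at most $\mathbf x$ and at most the recorded code, respectively. Properties (M1) and (M2) carry over to $\Rightarrow_s$.

For $I\subseteq\Delta$, an *$I$-chain from* $\mathbf y_0$ is a sequence $\mathbf x_t\Rightarrow_{s_t}\mathbf y_t$, $1\le t\le n$, such that:

- $\mathbf x_t$ has the head of $\mathbf y_{t-1}$ and does not exceed it on the coordinates in $I$;
- $\mathbf y_n$ is a goal.

Put $\ell_0=H$ and $\ell_i=H(\kappa\ell_{i-1}^2)^i+\ell_{i-1}$.

*Claim.* Every $I$-chain can be replaced by an $I$-chain from the same code that uses a subsequence of its steps and has length at most $\ell_{|I|}$.

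If two of the $\mathbf y_t$ have the same head and agree on $I$, the steps between them can be cut out. This proves the claim for $I=\varnothing$.

Let $|I|=i>0$ and $B=\kappa\ell_{i-1}^2$. If all $\mathbf y_t$ are below $B$ on $I$, cutting leaves at most $HB^i$ steps. Otherwise, let $t$ be the first index with $\mathbf y_t(j)\ge B$ for some $j\in I$. By cutting we may assume $t\le HB^i$. The rest is an $(I\setminus\{j\})$-chain from $\mathbf y_t$. By induction, shorten it to $\ell\le\ell_{i-1}$ steps.

Apply (M2) backwards along these $\ell$ steps. Lower the last conclusion to the zero vector. Lower each earlier conclusion to the next premise on $I\setminus\{j\}$, and to zero elsewhere. Every premise now has size at most $\kappa\ell$.

By (M1), add $(\ell-q)\kappa\ell$ to coordinate $j$ on both sides of the $q$-th of these steps. On coordinate $j$, each conclusion now covers the next premise, and the first premise is at most $\kappa\ell^2\le B$. So these steps form an $I$-chain from $\mathbf y_t$, which proves the claim.

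The original branch is a $\Delta$-chain. By (M2), lowering a code does not enlarge its derivation. A $\Delta$-chain on a proper subsequence of the steps would therefore give a smaller derivation of a goal. Hence every branch has length at most $\ell_d$, and the recurrence gives
$$\log\ell_d\le2^{O(d\log d)}\log(2H\kappa).$$

Lowering the root to the zero vector makes all codes of size at most $\kappa\ell_d$. An alternating machine can guess the derivation from the root, keeping one rule instance and a depth counter in binary. It uses space $\mathrm{poly}(N)\cdot2^{O(d\log d)}$. Alternating space $s$ is contained in deterministic time $2^{O(s)}$ [21], which proves (a).

**(b)** Allow the value $\omega$ in vectors. Call such an extended code *sound* if all finite codes below it are derivable.

Given a rule and extended codes for its premises, consider the conclusions of instances whose premises lie below them. By (M2) and (M3), this set is downward closed and Presburger-definable. We can therefore compute its *outputs*: the finitely many maximal extended codes whose downward closures lie in it. The outputs cover the set. By (M1) and maximality, an output has $\omega$ wherever a premise has $\omega$.

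We build trees whose nodes carry extended codes, starting with the exit rule. Apply a rule to the roots of trees already built, and take an output $\mathbf y$. Discard it if it is below the code of a node of these trees. Otherwise, join the trees under a new root $\bar{\mathbf y}$. This code is $\mathbf y$ with $\omega$ in each coordinate $j$ for which some node $\mathbf z$ of these trees has $\mathbf z\le\mathbf y$ and $\mathbf z(j)<\mathbf y(j)$.

*The construction stops.* There are finitely many trees of each height. If there were infinitely many trees, König's lemma would give an infinite sequence of them, each an immediate subtree of the next. Along it, the set of $\omega$-coordinates of the root eventually becomes constant, and from then on $\bar{\mathbf y}=\mathbf y$. By Dickson's lemma, one of these roots is below a later one. The later one would have been discarded or would have gained an $\omega$, a contradiction.

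*All roots are sound.* We prove this by induction, together with a stronger statement: for each node $\mathbf z$ of the tree and each extended vector $v$, if $\mathbf z+v$ is sound then $\bar{\mathbf y}+v$ is sound.

By the induction hypothesis and (M1), $\mathbf y$ is sound, and for every proper descendant $\mathbf z$,
$$\mathbf z+v\text{ is sound}\ \Longrightarrow\ \mathbf y+v\text{ is sound}.\tag{1}$$
It remains to show that $\bar{\mathbf y}+v$ is sound whenever $\mathbf y+v$ is. Let $\mathbf y=\mathbf z+\delta$ for a proper descendant $\mathbf z$. Repeated use of (1) shows that $\mathbf y+n\delta+v$ is sound for every $n$. Hence $\mathbf y+\omega\delta+v$ is sound. Doing this for each such $\mathbf z$ in turn gives $\bar{\mathbf y}+v$.

When the construction stops, the finite codes below the roots are closed under the rules. So they are exactly the derivable codes. From this description we compute the minimal non-derivable codes, and obtain $\Phi_u$ as in B.3, omitting the keys. ∎

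### B.6 Proof of Theorem 6

A finite directed multigraph with excess $1_s-1_t$ contains a simple path from $s$ to $t$, and that path has the same excess. So a terminating run, with all $s_j,t_j$ objects, is a solution exactly when it has a valid selection.

Among all solutions and valid selections, take one with the fewest selected edges. For each $j$, the selected edges of index $j$ then form a simple path. The excess $\partial$ of the selected edges in a segment $\rho$ therefore takes values in $\{-1,0,1\}^m$.

Suppose that $\partial$ is nonzero on more than $K$ objects. The valuations at the two ends of $\rho$ hold at most $2|X|$ of them. Among the others there are $a\ne b$ with the same colour at the start of $\rho$, the same colour at its end, and $\partial(a)=\partial(b)\ne0$.

Exchange $a$ and $b$ throughout $\rho$, leaving the rest of the run and the frames suspended before $\rho$ unchanged. The program is key-free, so the new segment is an execution. The exchange fixes its first and last states, so the whole is again a terminating run. The exchange also preserves $\partial$. Hence the renamed selection is valid and has the same size.

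Choose $j$ with $\partial(a)_j\ne0$. The objects $s_j,t_j$ are held in globals, so $a$ and $b$ are interior vertices of the old $j$-th path. Say that $a$ comes first. There are two cases.

- If $\partial(a)_j=1$, the path's edges leaving $a$ and $b$ are emitted inside $\rho$, and those entering them are emitted outside. After the exchange, the edge that left $b$ leaves $a$.
- If $\partial(a)_j=-1$, the entering edges are emitted inside and the leaving edges outside. After the exchange, the edge that entered $a$ enters $b$.

In both cases, the new selection contains a path from $s_j$ to $t_j$ that omits the nonempty part between $a$ and $b$. Keeping only this path for index $j$ gives a smaller valid selection, a contradiction. ∎

### B.7 Proof of Theorem 7 (upper bounds)

Apply Theorem 1(a). We turn the resulting path problem into a lazy program $L'$ with the same marks.

An *accumulator* is a list of at most $K$ distinct objects, each with a vector in $\{-1,0,1\}^m$, kept in variables. To add two accumulators, guess the result and check it by a guard of size polynomial in $K$ and $m$. The program blocks if the sum is not an accumulator.

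Each activation of $L'$ starts with an empty local accumulator. At $edge_j(x,y)$, it may add the excess of the emitted edge. At its exit, it copies its accumulator to globals, and the caller adds this to its own. At the end of *main*, the program assumes that the $s_j,t_j$ are objects and that the accumulator is the excess of a valid selection.

A terminating run of $L'$ gives a valid selection, and hence a solution. Conversely, the solution provided by Theorem 6 gives a terminating run of $L'$.

For an input of size $n$, both the size of $L'$ and the number $d$ are at most $2^{\mathrm{poly}(n)}$. Theorem 5(a) gives triply exponential time. If the fields and marks are fixed and $m$ is bounded, then $d$ is constant and $L'$ has polynomial size. The time is then exponential. ∎

## C. Lower bounds

By Theorem 1(b), it suffices in C.1 and C.2 to prove hardness for the existence of a terminating run of a lazy program.

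### C.1 Hardness in Theorem 4

A *Petri data net* has a finite set $\Pi$ of places. A marking is a finite multiset of tokens in $\Pi\times\mathbb Q$. A transition consists of an input multiset and an output multiset over $\Pi\times\{1,\dots,r\}$. To fire it, choose $q_1<\dots<q_r$, replace each index $j$ by $q_j$, remove the inputs and add the outputs.

Coverability asks whether a marking reachable from a given initial marking contains an order-isomorphic copy of a given target. It is $\mathbf F_{\omega^{\omega^\omega}}$-hard [10].

Use one mark for each place, and call the empty colour *blank*. To *produce* a token $(p,q)$, choose a blank object with key $q$ and give it the colour $\{p\}$. A procedure *Run* either produces an order-isomorphic copy of the initial marking and returns, or chooses a transition and does the following.

1. It chooses $r$ objects with increasing keys $q_1,\dots,q_r$ and keeps them in locals.
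2. For each input $(p,j)$, it chooses a blank object with key $q_j$ and keeps it in a local. These objects must be distinct.
3. It calls *Run*.
4. It assumes that the object chosen for each input $(p,j)$ now has colour $\{p\}$, and makes it blank.
5. It produces the outputs.

The procedure *main* performs these steps for a transition whose input is the target.

In a terminating run, no colour changes while the stack grows. So all objects chosen in step 2 are initially blank, and objects that are initially non-blank are never changed. Consider the tokens represented by the initially blank objects. The deepest activation creates the initial marking, and each other activation fires one transition as the stack shrinks. Hence the target is coverable.

Conversely, take a covering sequence of firings. Start from a blank heap and use a separate object for each token ever produced. Let the activations choose the firings in reverse order, together with the objects that they consume. This gives a terminating run. ∎

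### C.2 Hardness in Theorem 7

A recursive procedure with polynomially many Boolean variables can simulate an alternating polynomial-space machine. It chooses a successor at an existential configuration, calls itself on both successors at a universal one, returns on acceptance and blocks on rejection. By [21], it can therefore test any EXPTIME predicate. This already gives EXPTIME-hardness without using the heap.

A *branching counter system* has finitely many states and counters. It derives pairs $(q,v)$, where $v$ is a vector of natural numbers, by rules of four kinds:

- derive $(q,0)$;
- from $(q',v)$, derive $(q,v+e_j)$;
- from $(q',v+e_j)$, derive $(q,v)$;
- from $(q',v')$ and $(q'',v'')$, derive $(q,v'+v'')$.

Here $e_j$ is the $j$-th unit vector. Deciding whether some pair with a given state $q_0$ is derivable is 2EXPTIME-hard under polynomial-time reductions [15]. The covering problem of [15] takes this form once each counter is given one copy for each needed power of two, with rules exchanging two units of one copy for one unit of the next, in both directions.

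Take a language in 3EXPTIME and an input of length $n$. Padding the input to length $2^{\mathrm{poly}(n)}$ puts the language in 2EXPTIME. The reduction then yields a system whose states and counters have $\mathrm{poly}(n)$-bit names and whose rules can be recognised in time $2^{\mathrm{poly}(n)}$. By the first paragraph, a program of polynomial size can guess a rule and check it.

With polynomially many marks, encode the colours *blank*, *dead* and one colour for each counter. The procedure $Derive(q)$ guesses a rule with conclusion $q$ and acts according to its kind.

- For $(q,0)$, it returns.
- For an increment, it calls $Derive(q')$ and then gives some blank object the colour $j$.
- For a decrement, it chooses a blank object and keeps it in a local. It calls $Derive(q')$, assumes that the object now has colour $j$, and makes it dead.
- For a sum, it calls $Derive(q')$ and then $Derive(q'')$.

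No object ever becomes blank, and an activation changes only objects that were blank at its entry. For a completed activation, let $v(j)$ count the objects that are blank at its entry and have colour $j$ at its exit. Induction on the calls shows that $(q,v)$ is derivable.

Conversely, take a derivation. Assign a separate object to each increment. Working upwards, match each decrement with an unmatched increment of the same counter in its subtree. These choices give a terminating run from a blank heap. So *main*, which calls $Derive(q_0)$, can terminate exactly when the input belongs to the language. ∎

### C.3 Proof of Theorem 8

We reduce from Post's correspondence problem for pairs $(u_i,v_i)$ of nonempty words. We use `*` and eliminate it as in Theorem 1(b). There are no other loads, so all runs are single-pass.

In both parts, a recursive procedure chooses a pair and appends its two words to words $U$ and $V$. It may then call itself. It keeps the objects that it chooses for the new letters in locals. Using globals, it ensures that the keys strictly increase from letter to letter along $U$, and likewise along $V$.

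(a) Choose one object for each letter. Before the call, set a mark $A_\sigma$ on the object of each letter $\sigma$ of $U$, and a mark $B_\sigma$ on the object of each letter $\sigma$ of $V$. After the call, or immediately if there is no call, assume that the former objects have $B_\sigma$ and the latter have $A_\sigma$.

If the marks start clear, termination means that $U$ and $V$ have the same set of pairs (object, letter). Both are listed by increasing key, so $U=V$. Conversely, a solution gives a terminating run by using the same objects for both words.

(b) For each letter, choose two objects $e^-$ and $e^+$ with equal keys. Assume that their read-only marks encode the letter and the sign. Before the call, store $null$ in the fields $f$ and $g$ of all objects just chosen. After the call, or immediately if there is no call, perform these stores:

- for a letter $e$ of $U$, set $e^-.g:=e^+$, and set $p^+.f:=e^-$ if $e$ has a predecessor $p$;
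- for a letter $e$ of $V$, set $e^-.f:=e^+$, and set $p^+.g:=e^-$ if $e$ has a predecessor $p$.

The predecessors are also kept in locals. All these stores happen after all the $null$ stores.

Let $a_1,\dots,a_n$ be the letters of $U$ and $b_1,\dots,b_l$ those of $V$. Record the end objects in globals and use the pattern
$$Reach_{\{f^1\}}(a_1^-,a_n^+)\wedge Reach_{\{g^1\}}(b_1^-,b_l^+).$$

Suppose the first path has reached $a_i^-$. It can continue only if $a_i^-=b_j^-$ for some $j$, and then it goes to $b_j^+$. It can end or continue there only if $b_j^+=a_h^+$ for some $h$. Comparing keys gives $h=i$. If $i<n$, the next object is $a_{i+1}^-$.

By induction, every $a_i^-$ is some $b_j^-$. The second path gives the reverse inclusion. The marks determine the letters and the keys determine their order, so $U=V$. Conversely, if $U=V$, using the same objects for both words produces both paths. ∎
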